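# The Budget Sequential SCORE Needs in Large Gaussian Ranking and Selection Problems

Claude

*Autonomous unpublished manuscript*

Consider selecting the best feasible system from $r$ Gaussian systems under $s$ stochastic constraints. The SCORE allocation is derived by sending $r\to\infty$ with all parameters known, but it is implemented by sampling at random from an estimated allocation. We send $r\to\infty$ in the algorithm itself. We assume a fixed pilot size $\delta_0$, one observation per update, and no forced sampling. We also assume bounded means separated from the optimum and the constraints, well-conditioned covariances, and a positive fraction of feasible systems.

With the true parameters, a budget of $O(r\log r)$ suffices. When the systems share a known covariance matrix and only the means are estimated, the best system is first reported at budget $r(\log r)^{3/2}$, up to a factor $O(\sqrt{\log\log r})$. When covariances are estimated and $\delta_0\ge\max\{5,s+2\}$, that budget is $r^{1+1/(\delta_0+1-s)}$ for the full sample covariance and $r^{1+1/(\delta_0+1)}$ for its diagonal, up to logarithmic factors. The number of budgets at which the algorithm errs obeys the same bounds. All statements hold with probability tending to one. The three laws have one cause: the square-root allocation to the estimated best system serves a queue of false leaders, and this queue is overloaded.

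**Additional Key Words and Phrases:** constrained simulation optimization; sequential allocation; large-scale ranking and selection

## 1. INTRODUCTION

Stochastically constrained ranking and selection seeks the best feasible member of a finite set when both the objective and the constraints must be estimated by simulation. Pasupathy et al. [2014] showed that the rate-optimal allocation simplifies when the number of systems $r$ is large. Each suboptimal system receives a share inversely proportional to its *score*, and the best system receives a share of order $r^{-1/2}$. Their sequential algorithm estimates these shares and uses them as sampling probabilities.

In their experiments with 100 systems, the algorithm did better with estimated parameters than with the true ones, an effect they left unexplained. Their many-system limit, however, concerns only the allocation computed from the true parameters. We study the algorithm in that same limit.

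### 1.1. Overview of Questions Answered

**Q.1** As $r\to\infty$, what budget does sequential SCORE need before it reports the best system?

**Q.2** How does this budget depend on the pilot size, the number of constraints, and the decision to model correlation?

**Q.3** Does estimation still help when $r$ is large?

Table I answers Q.1 and Q.2. It also shows that, in our setting, the answer to Q.3 is no, even if only the means are estimated.

**Table I.** Orders of the budget for the algorithm of §2.1 under the assumptions of §2.3. The second row is sharp up to a factor $O(\sqrt{\log\log r})$, and the last two up to powers of $\log r$.

| Context | First correct report, and number of wrong reports | Last wrong report |
|---|---|---|
| True parameters, or equal allocation | $O(r\log r)$ | $O(r\log r)$ |
| Common known covariance | $r(\log r)^{3/2}$ | not studied |
| Estimated variances | $r^{1+1/(\delta_0+1)}$ | $r^{1+2/(\delta_0-1)}$ |
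| Estimated full covariance | $r^{1+1/(\delta_0+1-s)}$ | $r^{1+2/(\delta_0-1-s)}$ |

The intuition is as follows. A few systems receive enormous scores from their pilot samples and are ignored for a long time. They do no harm while they are ignored. When one is finally sampled, it has few observations and may jump ahead of the best system. Such a false leader is resampled about once in $\sqrt r$ steps. The best system is therefore hidden for as long as false leaders arrive more often than that.

The main difficulty is that near-ties can raise the leader's share far above $r^{-1/2}$. Lemma 3.3 shows that the resulting bursts do not empty the queue.

### 1.2. Competitors

For unconstrained problems, Hong et al. [2022] show that allocations of the static OCBA type need a budget of at least order $r\log r$. Li et al. [2023] prove that a greedy procedure has a nonvanishing success probability with a linear budget, and report numerically that OCBA does not. Neither result gives the order of the budget needed by a sequential plug-in rule.

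The closest work is Wu and Zhou [2018], whose OCBA-R is the case $s=0$ of our algorithm with estimated variances. For fixed $r$, they prove that its error probability decays subexponentially. The idea that a small variance estimate can freeze a system is theirs. Li and Wan [2026] extend the subexponential conclusion, again for fixed $r$, to broad classes of procedures that track rate-optimal allocations. Our results differ in two ways.

(i) They concern typical behavior as $r$ grows, and give matching upper and lower bounds in the presence of constraints and correlation.

(ii) The loss persists when the covariance is known, so poor variance estimates are not its only source.

## 2. PROBLEM SETTING AND FORMULATION

### 2.1. Problem Statement

System $i\le r$ produces observations $X_{in}=(H_{in},\boldsymbol G_{in})\sim\mathcal N(\mu_i,\Sigma_i)$ in $\mathbb R^d$, where $d=s+1$, $s\ge0$, and $\mu_i=(h_i,\boldsymbol g_i)$. All observations are independent. System 1 minimizes $h_i$ subject to $\boldsymbol g_i\le\boldsymbol 0$. We translate the objective so that $h_1=0$, and write
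$$Q(\ell)=(-\infty,\ell]\times(-\infty,0]^s .$$

After $n$ observations, system $i$ is in *stage* $n$, with sample mean $\bar X_i(n)$ and working covariance $\hat\Sigma_i(n)$. Its current stage is $n_i$, and its current estimates are $\hat X_i=(\hat H_i,\hat{\boldsymbol G}_i)$ and $\hat\Sigma_i$. The diagonal entries of $\hat\Sigma_i$ are $\hat\sigma_i^2$ for the objective and $\hat\sigma_{ij}^2$ for constraint $j$. We consider three models.

- **(F)** $\hat\Sigma_i$ is the sample covariance matrix. Put $\nu=\delta_0-1-s$.
- **(D)** $\hat\Sigma_i$ is the sample covariance matrix if its smallest eigenvalue is at least a fixed tolerance $\xi\in(0,\infty]$, and is its diagonal otherwise. Put $\nu=\delta_0-1$. The choice $\xi=\infty$ ignores correlation altogether.
- **(K)** All $\Sigma_i$ equal a known matrix $\Sigma$, and $\hat\Sigma_i=\Sigma$.

The *leader* $\hat1$ is the estimated-feasible system with the smallest $\hat H_i$, and $L=\hat H_{\hat1}$ is the *level*. Every other system has *weight* $w_i=1/\hat{\mathbb S}_i(L)$, where
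$$\hat{\mathbb S}_i(\ell)=\min_{y\in Q(\ell)}\tfrac12(y-\hat X_i)^T\hat\Sigma_i^{-1}(y-\hat X_i).$$
With $b_i=\sum_j(\hat G_{ij})_+^2/\hat\sigma_{ij}^2$, the leader's weight $w_{\hat1}=v$ solves
$$\sum_{i:\hat H_i>L}\frac{\hat\sigma_{\hat1}^2/v^2}{\hat\sigma_i^2/w_i^2+b_i\,(\hat\sigma_{\hat1}^2/v+\hat\sigma_i^2/w_i)^2/(\hat H_i-L)^2}=1. \tag{1}$$
This is the equation in Example 5.2 of Pasupathy et al. [2014]. We use only its consequence
$$\sum_{i\ne\hat1:\ \hat{\boldsymbol G}_i\le\boldsymbol 0}\frac{w_i^2}{\hat\sigma_i^2}\ \le\ \frac{v^2}{\hat\sigma_{\hat1}^2}\ \le\ \sum_{i:\hat H_i>L}\frac{w_i^2}{\hat\sigma_i^2}. \tag{2}$$

The algorithm first takes $\delta_0$ observations from each system. At each later step it samples system $i$ with probability $w_i/W$, where $W=\sum_iw_i$, and then updates. It samples uniformly if fewer than two systems are estimated feasible. This is Algorithm 1 of Pasupathy et al. [2014] with batch size one and no minimum sampling proportion.

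> **Problem Statement:** Let $\mathcal E$ be the set of total budgets $t\ge r\delta_0$ at which the leader is not system 1. Determine the growth in $r$ of
> $$T_{\rm first}=\min\{t\ge r\delta_0:t\notin\mathcal E\},\qquad T_{\rm err}=r\delta_0+|\mathcal E|,\qquad T_{\rm last}=\sup\mathcal E .$$

Clearly $T_{\rm first}\le T_{\rm err}$. Any rule that stops before $T_{\rm first}$ selects falsely. If $T\gg T_{\rm err}$, the selection is correct at all but a small fraction of the budgets up to $T$.

### 2.2. Notational Conventions

Put $\Lambda=\log r$ and $z_0=\sqrt{\log\Lambda}$. Positive constants $c$ and $C$ may change from line to line. They depend only on $s$, $\delta_0$, $\xi$, and the constant $\epsilon$ below. We write $a\asymp b$ for $cb\le a\le Cb$, and "w.h.p." for "with probability tending to one as $r\to\infty$." We take $r$ large throughout.

### 2.3. Assumptions

The problem may change with $r$, subject to the following.

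**ASSUMPTION 1.** *For a fixed $\epsilon\in(0,1)$, every $|\mu_i|\le1/\epsilon$, and every $\Sigma_i$ has its eigenvalues in $[\epsilon,1/\epsilon]$. Moreover, $|h_i|\ge\epsilon$ for $i\ne1$, all $|g_{ij}|\ge\epsilon$, and at least $\epsilon r$ systems are feasible.*

**ASSUMPTION 2.** *The integers $s\ge0$ and $\delta_0\ge1$ are fixed. Under (F) and (D), $\delta_0\ge\max\{5,s+2\}$.*

Assumption 1 is the Gaussian form of the regularity conditions behind the SCORE limit, with a positive fraction of feasible systems. It implies that each $\mu_i$, $i\ne1$, has a coordinate that is at least $\epsilon$.

## 3. CHARACTERIZATION OF THE SAMPLING PROCESS

We use the exponential embedding familiar from urn models [Athreya and Karlin 1968; Davis 1990]. Let $E_{in}$ be independent unit exponential *thresholds*. System $i$ leaves stage $n$ when the integral of its weight over that stage reaches $E_{in}$. By memorylessness, the resulting sequence of samples has the law described in §2.1. We call the continuous time $\tau$ the *clock*, and write $t(\tau)$ for the budget spent by then.

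Let $\sigma_*=r^{-1/(\delta_0-1)}/\Lambda$ under (F) and (D), and $\sigma_*=1/\Lambda$ under (K). In every case $\sigma_*\ge r^{-1/4}/\Lambda$.

**LEMMA 3.1.** *For a suitable integer $N\asymp\Lambda$, the following hold w.h.p.*

- *(G1) For all $i$, $j$ and $\delta_0\le n\le N$, we have $|\bar X_i(n)-\mu_i|^2\le C\Lambda/n$, $|X_{in}|^2\le C\Lambda$, $\lambda_{\max}(\hat\Sigma_i(n))\le C\Lambda$, and $|\bar G_{ij}(n)|\ge r^{-2}$. Also $\sum_{n<N}E_{in}\le C\Lambda$.*
- *(G2) For all $i$ and $n\ge N$, we have $|\bar X_i(n)-\mu_i|\le\epsilon/4$, and $\hat\Sigma_i(n)$ has its eigenvalues in $[c,C]$. For at least $cr$ feasible systems, these bounds hold for all $n\ge\delta_0$.*
- *(G3) Every $\hat\sigma_i(n)\ge\sigma_*$. Further, $\sum_i\sup_n\hat\sigma_i(n)^{-2}\le r\Lambda^2$ and $\sum_i\sum_{n<N}E_{in}(1+1/\hat\sigma_i(n))\le r\Lambda^{3/2}$.*
- *(G4) For all $n\ge\delta_0$, $\bar H_1(n)>-z_0$ and $\lambda_{\min}(\hat\Sigma_1(n))\ge\Lambda^{-1/4}$. For $n\ge\sqrt\Lambda$, $|\bar X_1(n)-\mu_1|\le\epsilon/4$. Also $\sum_{n\le\sqrt\Lambda}E_{1n}\le2\sqrt\Lambda$.*

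PROOF. Union bounds over Gaussian and gamma tails give (G1) and the first part of (G2). For the bound on $|\bar G_{ij}(n)|$, use that its density is $O(\sqrt n)$.

A system's sample mean stays within $\epsilon/4$ of $\mu_i$ forever with probability at least some $c'>0$. For suitable $c$ and $C$, its eigenvalues stay in $[c,C]$ with probability at least $1-c'/2$. Independence across systems completes (G2).

Centered sums of squares increase with $n$, so $\hat\sigma_i^2(n)\ge c\hat\sigma_i^2(\delta_0)/\Lambda$ for $n\le N$. Under (F) and (D), $P\{\hat\sigma_i(\delta_0)\le x\}\le Cx^{\delta_0-1}$ and $\mathrm E\,\hat\sigma_i(n)^{-2}\le C$. A union bound and Markov's inequality give (G3), and the same argument is simpler under (K). Finally, (G4) follows from the strong law after whitening the observations. □

Let $\mathcal G$ denote the event of Lemma 3.1, and call system $i$ *settled* once $n_i\ge N$. On $\mathcal G$ we have $-C\sqrt\Lambda\le L\le C$. A score lies between the squared Euclidean distance to $Q(L)$ divided by $2\lambda_{\max}(\hat\Sigma_i)$ and the same quantity divided by $2\lambda_{\min}(\hat\Sigma_i)$. The $cr$ systems in (G2) are always estimated feasible and have weights at least $c/(1+L^2)$. Together with (2), this gives
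$$W\ge\frac{cr}{1+L^2},\qquad v\ge\frac{c\,\hat\sigma_{\hat1}\sqrt r}{\Lambda},\qquad w_i\ge\frac{c\,\lambda_{\min}(\hat\Sigma_i)}{\Lambda}\quad\text{for all }i. \tag{3}$$
In particular, for $n<N$,
$$\text{system } i \text{ leads in stage } n \text{ for clock time at most } \frac{C\Lambda^2}{\hat\sigma_i(n)\sqrt r}. \tag{4}$$
By (3) and (G4), system 1 reaches stage $\sqrt\Lambda$ by clock time $\tau_0=C\Lambda^{7/4}$. From then on, $L\le\epsilon/4$, $|\hat H_1|\le\epsilon/4$, and every false leader is unsettled.

Lemma 3.1 also gives the first row of Table I. With the true parameters, $w_i\asymp1$ for $i\ne1$ and $v\asymp\sqrt r$. Each system is then sampled with probability at least $c/r$, so w.h.p. all are settled by budget $Cr\Lambda$. The same holds under equal allocation.

The next lemma converts clock time to budget.

**LEMMA 3.2.** *W.h.p., $t(\tau)\asymp r+\int_0^\tau W$ for all $\tau$. Also w.h.p., if $L\le\epsilon/4$ on $[0,\tau_0]$, then $t(\tau)\le Cr(\tau+\Lambda^{3/2})$ for all $\tau$, and*
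$$T_{\rm err}\le Cr\Lambda^{3/2}+Cr\int_0^\infty\frac{\mathbb I\{\hat1\ne1\}}{1+L^2}\,d\tau. \tag{5}$$

PROOF. The products of $W$ with the successive holding times are independent unit exponentials, independent of the sequence of samples. The law of large numbers gives the first claim. It also gives $T_{\rm err}\le Cr+2\int W\,\mathbb I\{\hat1\ne1\}\,d\tau$.

Suppose $L\le\epsilon/4$. A settled system $i\ne1$ is at distance at least $c(1+|L|)$ from $Q(L)$. It therefore does not lead, and $w_i\le C/(1+L^2)$. If system 1 is settled and leads, (2) gives $w_1\le C\sum_{i\ne1}w_i/\hat\sigma_i$. If it is settled and does not lead, (2) gives $w_1\le Cv/\hat\sigma_{\hat1}$. In all cases,
$$W\le\frac{Cr}{1+L^2}+C\sum_{i\text{ unsettled}}w_i\,(1+1/\hat\sigma_i).$$
By (G3), the integral of the last sum over all time is at most $r\Lambda^{3/2}$. □

This proof also shows that, on $\mathcal G$, only finitely many steps occur in bounded clock time while $L\le\epsilon/4$.

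We now state the main tool. Fix $z\ge1$. A *landing* is a step that samples an unsettled system and leaves its new estimate in $Q(-z)$. Let $q_i$ be the conditional probability that sampling system $i$ produces a landing. The landing intensity is $J_z=\sum_iw_iq_i$.

**LEMMA 3.3.** *There are constants $c_0$ and $A$ such that, for each deterministic $z\in[1,c_0\sqrt\Lambda]$, the following holds on $\mathcal G$ apart from an event of probability $O(1/r)$. The level cannot exceed $-z$ until $J_z$ has first fallen below $\sqrt r\,(\Lambda e^{z^2})^A$.*

PROOF. See Appendix A. □

The lemma applies at every step, not merely at most steps. This is why it controls $T_{\rm first}$.

## 4. THE BUDGET UNDER ESTIMATED COVARIANCES

Let $\theta_i$ be the smallest eigenvalue of the pilot covariance under (F), and the smallest pilot variance under (D), capped at 1 in both cases. Centered sum-of-squares matrices increase with $n$, so $\lambda_{\min}(\hat\Sigma_i(n))\ge c\theta_i/\Lambda$ for $n\le N$. By (3) and (G1),
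$$\text{system } i \text{ is settled by clock time } C\Lambda^3/\theta_i. \tag{6}$$

Call system $i$ a *$B$-sleeper* if its pilot mean lies in $[2,3]^d$, its pilot score satisfies $\hat{\mathbb S}_i(1)\ge B$, $\theta_i\ge c/B$, and $E_{i\delta_0}\ge1$. As long as $L\le1$, a $B$-sleeper is not sampled before clock time $B$.

**LEMMA 4.1.** *We have $P\{\theta_i\le x\}\le Cx^{\nu/2}$. For large $B$, each system is a $B$-sleeper with probability at least $cB^{-\nu/2}$.*

PROOF. Under (D), each pilot variance is a multiple of a $\chi^2_\nu$ variable. Under (F), let $R_j$ be the residual sum of squares from regressing coordinate $j$ of the pilot sample on the other coordinates and a constant. Then $R_j$ is a multiple of a $\chi^2_\nu$ variable, is independent of those other coordinates, and equals $(\delta_0-1)/(\hat\Sigma_i^{-1})_{jj}$. Since $1/\lambda_{\min}\le\operatorname{tr}\hat\Sigma_i^{-1}$, the event $\theta_i\le x<1$ forces some $R_j\le Cx$. This proves the first claim.

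For any nonzero $a\ge\boldsymbol0$ and any mean in $[2,3]^d$, the Cauchy–Schwarz inequality gives $\hat{\mathbb S}_i(1)\ge|a|^2/(2a^T\hat\Sigma_ia)$. Under (D), take $a$ along the objective axis.

Under (F), write $\hat\Sigma_i=\Sigma_i^{1/2}V\Sigma_i^{1/2}$, where $V$ has an orthogonally invariant law. Its bottom eigenvector $u$, given a random sign, is uniform on the sphere and independent of the eigenvalues. Thus $a=\Sigma_i^{-1/2}u$ is nonnegative with probability at least $c$. For this $a$,
$$a^T\hat\Sigma_ia=\lambda_{\min}(V)\le1/(V^{-1})_{11},$$
and the right side is a multiple of a $\chi_\nu^2$ variable.

In both models, then, with probability at least $cB^{-\nu/2}$ the pilot covariance gives every mean in $[2,3]^d$ a score of at least $B$. By the first claim, requiring $\theta_i\ge c'/B$ removes at most half of this probability when $c'$ is small. The pilot mean and $E_{i\delta_0}$ are independent of the pilot covariance. □

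**THEOREM 4.2.** *Suppose Assumptions 1 and 2 hold under model (F) or (D). Then, w.h.p.,*

*(i)* $\ r^{1+1/(\nu+2)}\Lambda^{-C}\le T_{\rm first}\le T_{\rm err}\le r^{1+1/(\nu+2)}\Lambda^{C}$;

*(ii)* $\ r^{1+2/\nu}\Lambda^{-C}\le T_{\rm last}\le r^{1+2/\nu}\Lambda^{C}$.

PROOF. *Proof of the lower bound in (i).* Put $\tau_1=r^{1/(\nu+2)}$ and $B=\tau_1\Lambda^{-C'}$, and take $z=z_0$. W.h.p. there are at least $crB^{-\nu/2}$ $B$-sleepers. Before clock time $B$, and while $L\le-z_0$, each is unsampled. Each has weight at least $c/(B\Lambda)$ and has $q_i\ge ce^{-Cz_0^2}\ge\Lambda^{-C}$. Hence
$$J_{z_0}\ge rB^{-1-\nu/2}\Lambda^{-C}\ge\sqrt r\,\Lambda^{C'-C}.$$
For large $C'$, Lemma 3.3 gives $L\le-z_0$ on $[0,B)$. By (G4), system 1 does not lead during this period. By (3) and Lemma 3.2, the period uses at least $crB/\Lambda$ observations. Since $B>\tau_0$, we also obtain $L\le\epsilon/4$ at all times.

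*Proof of the upper bound in (i).* By (5), it suffices to show that false leaders occupy clock time at most $\tau_1\Lambda^C$ after $\tau_1$. By (6), they belong to
$$U=\{i:\theta_i\le x\},\qquad x=C\Lambda^3/\tau_1 .$$
Note that $rx^{\nu/2}\le\Lambda^C\sqrt r\,\tau_1$. By (4), (G3), and Markov's inequality, the stages $n<N$ that satisfy
$$\mathrm E\big[\mathbb I\{\theta_i\le x\}\min\{r,1/\hat\sigma_i(n)\}\big]\le\Lambda^Cx^{\nu/2} \tag{7}$$
contribute at most $\tau_1\Lambda^C$ in total, w.h.p.

If $n>\delta_0$, then $(n-1)\hat\sigma_i^2(n)\ge cZ^2$. Here $Z$ is the standardized difference between $H_{i,\delta_0+1}$ and the pilot mean, and it is independent of $\theta_i$. Since $\mathrm E\min\{r,1/|Z|\}\le C\Lambda$, (7) holds.

Next let $n=\delta_0$ under (F), with $s\ge1$. Cover $\{\theta_i\le x\}$ by the events $\{R_j\le Cx\}$. If $j$ is a constraint coordinate, $R_j$ is independent of $\hat\sigma_i$. If $j$ is the objective, $(\delta_0-1)\hat\sigma_i^2$ is at least the regression sum of squares. That sum is independent of $R_j$ and stochastically dominates $cZ^2$. Again (7) holds.

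It remains to treat $n=\delta_0$ under (D), which includes (F) when $s=0$. Systems with $\hat\sigma_i^2\ge\min\{\xi,1\}$ contribute at most $C|U|\Lambda^2/\sqrt r$, which is at most $\tau_1\Lambda^C$ w.h.p. The others use a diagonal matrix. Divide those that are estimated feasible into $O(\Lambda)$ groups with $\hat\sigma_i\in(\sigma,2\sigma]$, where $\sigma\ge\sigma_*/2$.

Suppose a group member $i$ leads while in its pilot stage. At the last moment it does so, let $y_i$ be the objective gap to the next higher group member still in its pilot stage. The intervals $(\hat H_i,\hat H_i+y_i)$ are disjoint, because pilot-stage leaders must appear in increasing order. Hence at most one gap is infinite, and the finite gaps sum to at most $C\sqrt\Lambda$.

While $i$ leads in its pilot stage, its neighbor and (2) give $v\ge2\sigma^2/y_i^2$. So $i$ leads in that stage for clock time at most
$$C\Lambda\min\Big\{\frac{\Lambda}{\sigma\sqrt r},\frac{y_i^2}{\sigma^2}\Big\}\le C\Lambda^{3/2}\,y_i\,\sigma^{-3/2}r^{-1/4}.$$
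Summing over members and groups gives at most
$$\Lambda^C\big(\sigma_*^{-3/2}r^{-1/4}+\sigma_*^{-1}r^{-1/2}\big).$$
This is at most $\tau_1\Lambda^C$, because $\frac{3}{2(\delta_0-1)}-\frac14\le\frac1{\delta_0+1}$ for $\delta_0\ge5$.

*Proof of part (ii).* By Lemma 4.1, $\min_i\theta_i\ge r^{-2/\nu}/\Lambda$ w.h.p. The upper bound follows from (6) and Lemma 3.2.

For the lower bound, take $B=r^{2/\nu}/\Lambda$. W.h.p. there is a $B$-sleeper whose next observation puts its estimate in $Q(-1)$. It receives this observation no earlier than clock time $B>\tau_0$, and it causes an error. By then at least $crB/\Lambda$ observations have been spent. □

Under (F), each added constraint costs exactly one pilot observation in the exponent. For $\delta_0=8$ and $s=5$, the values used by Pasupathy et al. [2014], the two exponents are $5/4$ and $2$. Under (D) they are $10/9$ and $9/7$. Any fixed positive eigenvalue tolerance therefore changes the order of the required budget.

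## 5. THE BUDGET UNDER A KNOWN COVARIANCE

Under (K), a system can be ignored only because of an unusual sample mean or a large threshold. In this section and in Appendix B, distances use the norm $\|x\|^2=x^T\Sigma^{-1}x$. Let $\boldsymbol e$ be the point of $Q(-1)$ nearest the origin. Put $\kappa=\|\boldsymbol e\|$ and $L^-=\max\{-L,0\}$. For $\rho\ge0$,
$$\operatorname{dist}(x,Q(L))\le\operatorname{dist}(x,Q(0))+\kappa L^-,\qquad \operatorname{dist}(-\rho\boldsymbol e/\kappa,Q(L))\ge\rho+\kappa L^-\ \text{ if }L<0. \tag{8}$$
The first inequality holds because $Q(0)+L^-\boldsymbol e\subset Q(L)$. The second holds because $y^T\Sigma^{-1}\boldsymbol e\ge\kappa^2L^-$ on $Q(L)=L^-Q(-1)$.

Thus one direction is the slowest at every level, and a single function describes the ignored systems. Define
$$\Psi(\rho,\tau)=\int_0^\tau\frac{2\,du}{(\rho+\kappa L^-(u))^2},\qquad \Phi(\tau)=\min_{\rho\ge1}\Big\{\frac{\delta_0\rho^2}2+\Psi(\rho,\tau)\Big\},\qquad\Delta(\tau)=\frac\Lambda2-\Phi(\tau).$$
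Informally, $re^{-\Phi}=\sqrt r\,e^{\Delta}$ systems are still in their pilot stage at clock time $\tau$. Let $\rho^*(\tau)$ be the minimizer.

**LEMMA 5.1.** *On $\mathcal G$, the function $\Phi$ is continuous and $\Phi(\tau)\le C(1+\sqrt\tau)$. It increases at rate at least $c/\Lambda$ while $\Phi\le\Lambda$. While $\Lambda/4\le\Phi\le\Lambda$, we have $\rho^*\asymp\sqrt\Lambda$, and the rate is at most $C/\Lambda$.*

PROOF. Taking $\rho=1+\tau^{1/4}$ gives the bound on $\Phi$. If $\Phi\le\Lambda$, then $\rho^*\le\sqrt{2\Lambda}$. The first-order condition then gives $\delta_0\rho^*\ge-\partial_\rho\Psi\ge c\Psi/\sqrt\Lambda$. Hence $\Phi\le C\rho^*\sqrt\Lambda$, which yields $\rho^*\ge c\sqrt\Lambda$ when $\Phi\ge\Lambda/4$.

For $\tau<\tau'$, the increment of $\Phi$ is at least that of $\Psi(\rho^*(\tau'),\cdot)$ and at most that of $\Psi(\rho^*(\tau),\cdot)$. Continuity and both rate bounds follow. □

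**LEMMA 5.2.** *There is a constant $C_1$ such that, w.h.p., for every $z\in\{z_0,2z_0,4z_0,\dots\}$ with $z\le c_0\sqrt\Lambda$, we have $L(\tau)\le-z$ whenever $\Delta(\tau)\ge C_1z\sqrt\Lambda$.*

**LEMMA 5.3.** *Let $n_*=\lceil\sqrt\Lambda/z_0\rceil$ and $z=C_2z_0$, where $C_2$ is any sufficiently large constant. W.h.p., whenever $\Lambda/4\le\Phi(\tau)\le\Lambda$:*

*(i) at most $\sqrt r\exp\{\Delta(\tau)+Cz_0\sqrt\Lambda\}$ systems have $n_i(\tau)\le n_*$;*

*(ii) at most $\sqrt r\exp\{\Delta(\tau)-cz\sqrt\Lambda\}$ pairs $(i,n)$ have $n\ge n_i(\tau)$ and $\bar X_i(n)\in Q(-z)$, where $c$ does not depend on $C_2$.*

Both lemmas are proved in Appendix B. They show that the level is of order $-\Delta/\sqrt\Lambda$ as $\Delta$ approaches zero. The level therefore crosses its last units over a clock interval of length roughly $\Lambda^{3/2}$, and this interval determines the budget.

**THEOREM 5.4.** *Suppose Assumptions 1 and 2 hold under model (K). Then, w.h.p.,*
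$$\frac{c\,r(\log r)^{3/2}}{\sqrt{\log\log r}}\le T_{\rm first}\le T_{\rm err}\le C\,r(\log r)^{3/2}\sqrt{\log\log r}.$$

PROOF. Let $\tau_a<\tau_b<\tau_c$ be the clock times at which $\Delta/(z_0\sqrt\Lambda)$ equals $2C_1$, $C_1$, and $-C_3$, respectively, where $C_3$ is a large constant. By Lemma 5.2, $L\le-z_0$ on $[0,\tau_b]$. By Lemma 5.1, $\tau_b\ge c\Lambda^2>\tau_0$, so $L\le\epsilon/4$ at all times. The same lemma shows that $\tau_b-\tau_a$ and $\tau_c-\tau_b$ are both of order $z_0\Lambda^{3/2}$.

*Proof of the lower bound.* For large $C_2$, Lemma 5.3(ii) at time $\tau_a$ leaves at most $\sqrt r/\Lambda^3$ pairs that can lead from within $Q(-C_2z_0)$. By (4), they lead for clock time at most 1 in total. During the rest of $[\tau_a,\tau_b]$, (3) gives $W\ge cr/z_0^2$. Lemma 3.2 now gives $t(\tau_b)\ge cr\Lambda^{3/2}/z_0$. By (G4), system 1 has not yet led.

*Proof of the upper bound.* On $[0,\tau_b]$, Lemma 5.2 gives $|L|\ge c\Delta/\sqrt\Lambda$. Changing variables by Lemma 5.1,
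$$\int_0^{\tau_b}\frac{d\tau}{1+L^2}\le C\Lambda^2\int_{C_1z_0\sqrt\Lambda}^\infty\frac{d\Delta}{\Delta^2}\le C\Lambda^{3/2}.$$
The interval $[\tau_b,\tau_c]$ adds at most $Cz_0\Lambda^{3/2}$ to the integral in (5).

Let $\mathcal Y=\{i:n_i(\tau_c)\le n_*\}$. For large $C_3$, Lemma 5.3(i) gives $|\mathcal Y|\le\sqrt r/\Lambda^3$. By (4), unsettled members of $\mathcal Y$ lead for total clock time $O(1)$.

At all other times after $\tau_c$, the leader has more than $n_*$ observations, so $L^2\le C\Lambda/n_*$ by (G1) and (G2). At those times, every system outside $\mathcal Y$ has weight at least $cn_*/\Lambda$. By (G1), all such systems are settled within a further clock time $C\Lambda^2/n_*\le Cz_0\Lambda^{3/2}$.

Thereafter only unsettled members of $\mathcal Y$ can be false leaders. The integral in (5) is thus at most $Cz_0\Lambda^{3/2}$. □

## 6. CONCLUDING REMARKS

In the limit that justifies the SCORE allocation, estimating that allocation increases the order of the required budget. Under our assumptions, there are budgets at which equal allocation is correct w.h.p. while sequential SCORE has not yet reported the best system once.

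The results also identify the role of the minimum sampling proportion $\varepsilon$ in the original algorithm. That safeguard is inactive before budget $\delta_0/\varepsilon$, so it cannot prevent the errors described here until then. If it guarantees each system $ct/r$ of the first $t$ observations, Lemma 3.1 gives $T_{\rm last}=O(r\log r)$ w.h.p. in all three models. It should therefore be scaled with $1/r$. Wu and Zhou [2018] and Li and Wan [2026] recommend related safeguards for fixed $r$.

Our results are asymptotic, and they do not explain the advantage of estimation observed at $r=100$. Between the orders of $T_{\rm err}$ and $T_{\rm last}$, we prove correctness at all but a vanishing fraction of budgets, not at each prescribed budget. We have not treated larger batches, the SCORE-c rule for the leader, or known covariances that differ across systems.

## APPENDIX

## A. PROOF OF LEMMA 3.3

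Write $Q=Q(-z)$, $Q^+=Q+\Lambda^{-2}\boldsymbol1$, $J=J_z$, and $P=\Lambda e^{z^2}$. Stop the process when $L>-z$ or $J<\sqrt rP^A$. Also stop it if the data seen so far violate a bound on observations or estimates in (G1)–(G3), or if fewer than two systems are estimated feasible. This second kind of stop never occurs on $\mathcal G$. Before the stop, every system in $Q^+$ is unsettled. The constants $C$ below do not depend on $A$.

### A.1. Preliminary Estimates

Consider two adapted sequences of events. Suppose that at each step the conditional probability of the first is at most $\beta$ times that of the second. Then, with probability $1-2r^{-5}$, their running counts $Z$ and $Z'$ satisfy at all times
$$Z\le4\beta(Z'+5\Lambda)+5\Lambda. \tag{9}$$
To see this, let $p$ and $p'$ be the sums of the conditional probabilities. Both $e^{Z-2p}$ and $e^{p'/2-Z'}$ are supermartingales, and the maximal inequality gives (9).

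A system in $Q^+$ lands whenever its next observation lies in $Q-\boldsymbol1$, because $N\Lambda^{-2}\le1$. Thus $q_i\ge q_*:=ce^{-Cz^2}$ for such a system, and
$$\sum_{i:\hat X_i\in Q^+}w_i\le J/q_*. \tag{10}$$

An *arrival* is a step that samples an unsettled system, yields an observation of squared length at most $C\Lambda$ as in (G1), and leaves the new estimate in $Q^+$. For every Borel set $I\subset\mathbb R$, sampling system $i$ satisfies
$$\Pr\{\text{arrival with new objective estimate in }I\}\le C\min\{1,\Lambda^2|I|\}\,q_i. \tag{11}$$
Indeed, shifting the new estimate by $O(\Lambda^{-2})$ shifts the observation by $O(1/\Lambda)$, which changes its density by a bounded factor. A shift by $-\Lambda^{-2}\boldsymbol1$ maps $Q^+$ to $Q$ and gives the first bound in (11). Averaging over a further downward shift of the objective, of length up to $\Lambda^{-2}$, gives the second.

### A.2. Blocks and Marks

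Let $m=\lceil\Lambda^2\rceil$. A *block* consists of the steps after landing number $b\ge0$ and before landing number $b+m+1$. There are at most $rN+1$ blocks. Fix one and condition on its starting state.

A *move* is an arrival or a sample of a system in $Q^+$. By (9)–(11), with probability $1-O(r^{-5})$ the block contains at most $M=\lceil Cm/q_*\rceil$ moves. We stop the block if this bound is exceeded. Put
$$g=\frac1{M\Lambda^5},\qquad\Omega=\frac{\Lambda^2}{g^2}.$$
Each of $1/q_*$, $M$, $1/g$, and $\Omega$ is at most $P^C$.

Since $\lambda_{\max}\le C\Lambda$, a score below $1/\Omega$ is attained at a point within distance $g$ of the estimate. For an estimated-infeasible system, let $u_j=1/\hat{\mathbb S}_j(\infty)$. Then, for non-leaders:

- (a) if $w_j>\Omega$, then $\hat X_j\in Q(L)+g\boldsymbol1\subset Q^+$;
- (b) if $j$ is estimated infeasible and $\hat H_j>L$, then $w_j\le\min\{u_j,\ 2\hat\sigma_j^2/(\hat H_j-L)^2\}$;
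- (c) if $j$ is estimated infeasible, $u_j>\Omega$, and $\hat H_j\le L-g$, then $w_j=u_j$.

Classify the systems that lie in $Q^+$ at the start of the block. Class 0 contains those estimated feasible. Class $k\ge1$ contains those estimated infeasible with $2^{k-1}\Omega<u_j\le2^k\Omega$. By (G1), $u_j\le C\Lambda r^4$, so there are $O(\Lambda)$ classes.

Within each class, let $p_j$ be the rank of $j$ in increasing order of objective estimate. *Mark* the objective value of every member whose rank is at most $2M$ or is a power of two. During the block, also mark the objective value of every arrival. There are $O(M\Lambda)$ marks in all.

The marks have the following property.

- (d) Suppose $x$ is farther than $g$ from every initial mark, and a class member $j$ has initial objective value within $g$ of $x$. Then, throughout the block, at least $p_j/4$ members of that class remain unsampled with objective values below $x-g$.

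To prove (d), note that $p_j>2M$. The member of rank $2M$ is marked. So is the member whose rank is the largest power of two not exceeding $p_j$. Both lie at or below $x+g$, and hence below $x-g$. Thus at least $\max\{2M,p_j/2\}$ members start below $x-g$, and at most $M$ of them are sampled.

Using the starting estimates and summing over the classes $k\ge1$, define
$$F(x)=\sum_j\frac{\min\{u_j,\ 2\hat\sigma_j^2/(\hat H_j-x)^2\}^2}{\hat\sigma_j^2\,(p_ju_j)^{3/2}}.$$
The $j$th term integrates to $Cp_j^{-3/2}/\hat\sigma_j$. Therefore $\int F\le C\Lambda/\sigma_*\le C\Lambda^2r^{1/4}$, and the set $\mathcal B=\{x:F(x)>r^{1/4}/g\}$ has measure at most $C\Lambda^2g$.

A *collision* is an arrival whose objective value lies in $\mathcal B$ or within $g$ of an earlier mark. By (11), a collision is at most $CM\Lambda^3g\le1/\Lambda$ times as likely as a landing. By (9), the block has $O(\Lambda)$ collisions with probability $1-O(r^{-5})$.

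A landing that is not a collision is *protected* until its system is resampled or a later arrival comes within $g$ of it in objective value. Protected values are more than $g$ apart. Each collision therefore spoils at most three landings, counting itself.

### A.3. Protected Systems Are Rarely Sampled

Consider a protected system with objective estimate $x$.

Suppose it does not lead. The leader is either an arrival or a class 0 member of rank at most $M+1$. In both cases $L$ is marked, so $L<x-g$. By (a), the protected system has weight at most $\Omega$.

Suppose instead that it leads, and apply the upper bound in (2). By (G3), the terms with $w_j\le\Omega$ total at most $\Omega^2r\Lambda^2$.

Any remaining system $j$ lies in $Q^+$ and has $x<\hat H_j\le x+g$, by (a). It is not an arrival, because $x$ is protected. It is not in class 0, because (d) would then leave an estimated-feasible system below the leader. Hence $j$ is an unsampled member of some class $k\ge1$.

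Properties (c) and (d), together with (10), give $p_ju_j/8\le J/q_*$. Using (b) and $x\notin\mathcal B$, we obtain
$$v^2\le C\Lambda\Big(\Omega^2r\Lambda^2+(8J/q_*)^{3/2}\,r^{1/4}/g\Big)\le J^2P^{C-A/2},$$
where the last step uses $\sqrt r\le JP^{-A}$.

Choose $A$ large enough that, in both cases, the protected system has weight at most $J/(m\Lambda)$. The total weight of protected systems is then at most $J/\Lambda$. By (9), protected systems are sampled only $O(\Lambda)$ times in the block, with probability $1-O(r^{-5})$.

### A.4. Conclusion

Of the $m\ge\Lambda^2$ landings in a block, all but $O(\Lambda)$ remain in $Q$ throughout the block. So $Q$ stays occupied from landing $b+m$ until landing $b+m+1$. A union bound over $b$ covers every step after the $m$th landing.

Before that landing, at most $M$ moves occur. Initially, $Q$ contains at least $cre^{-Cz^2}>M$ systems with probability $1-O(1/r)$, provided $c_0$ is small. Thus $Q$ is occupied at every step up to and including the stop, and the stop is not caused by $L>-z$. □

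## B. PROOFS OF LEMMAS 5.2 AND 5.3

### B.1. Proof of Lemma 5.2

*Systems in the pilot stage.* For integers $1\le\rho\le2\sqrt\Lambda$ and $0\le h\le\Lambda$, count the systems with
$$\|\bar X_i(\delta_0)+(\rho+1)\boldsymbol e/\kappa\|\le1\quad\text{and}\quad E_{i\delta_0}>h.$$
The expected count is at least $r\exp\{-\delta_0\rho^2/2-h-C\sqrt\Lambda\}$. By Chernoff's bound, w.h.p. every such count with mean at least $r^{1/4}$ is at least half its mean.

By (8), these systems are unsampled at time $\tau$ if $L<0$ on $[0,\tau]$ and $\Psi(\rho,\tau)\le h$. Take $\rho=\lceil\rho^*(\tau)\rceil$ and $h=\lceil\Psi(\rho,\tau)\rceil$. Whenever $\Delta(\tau)\ge0$ and $L<0$ on $[0,\tau]$, it follows that at least $\sqrt r\exp\{\Delta(\tau)-C\sqrt\Lambda\}$ systems are in their pilot stage.

*From the pilot stage to a landing.* Fix $z$, and put $k=\lceil\sqrt\Lambda/z\rceil$ and $n=\delta_0+k$. At clock time $j/\Lambda$, call a pilot-stage system *primed* if all of the following hold:

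1. Its residual threshold and its next $k-1$ thresholds are at most $\Lambda^{-3}$.
2. $n\big(\bar H_i(n)+z,\ \bar{\boldsymbol G}_i(n)\big)\in[1,2]\times[-1,0]^s$.
3. $E_{in}$ exceeds a large constant.

Given the past, these events are independent across systems. Condition 2 asks a sum of $k$ observations to lie in a unit box within $C\sqrt\Lambda$ of its mean. Since $z^2\ge\log\Lambda$, each system is primed with probability at least
$$\exp\{-Ck\log\Lambda-C\Lambda/k\}\ge e^{-Cz\sqrt\Lambda}.$$

By (3), a primed system reaches stage $n$ by time $(j+1)/\Lambda$. While $L\le-z$, its weight in that stage lies between $c/\Lambda$ and $Cn^2\le C\Lambda$. It therefore stays in that stage until time $(j+2)/\Lambda$, and its landing probability there is at least $ce^{-Cz^2}$.

Apply Chernoff's bound at each of the $O(\Lambda^3)$ relevant grid times and each of the $O(\log\Lambda)$ values of $z$. W.h.p., before $L$ first exceeds $-z$,
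$$J_z(\tau)\ge\sqrt r\exp\{\Delta(\tau)-Cz\sqrt\Lambda\}$$
whenever $\tau\ge1/\Lambda$ and $\Delta(\tau)\ge C_1z\sqrt\Lambda$.

For $\tau\le1/\Lambda$, use the systems that satisfy conditions 2 and 3 with $n=\delta_0$. They give $J_z\ge re^{-Cz^2}\ge r^{3/4}$, after decreasing $c_0$ if necessary.

Finally, $(\Lambda e^{z^2})^A\le e^{2Az^2}$, which is at most $\min\{e^{2Az\sqrt\Lambda},r^{1/4}\}$ for small $c_0$. Lemma 3.3 completes the proof when $C_1$ is large. □

### B.2. Proof of Lemma 5.3

Put $\Gamma_{in}=\sum_{k=\delta_0}^nE_{ik}$. Suppose $n_i(\tau)\le n\le N$. Let $k\in[\delta_0,n]$ maximize $\operatorname{dist}(\bar X_i(k),Q(0))$, and let $\rho$ be the integer part of this maximum. On $\mathcal G$, $\rho\le C\sqrt\Lambda$.

By (8), the weight of system $i$ has been at least $2/(\rho+1+\kappa L^-)^2$ throughout $[0,\tau]$. This includes times at which it led, since then $v\ge2$. Therefore
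$$\Gamma_{in}\ge h:=\big\lfloor\min\{\Psi(\rho+1,\tau),2\Lambda\}\big\rfloor.$$

For deterministic integers $(n,k,\rho,h)$ in these ranges, count the systems with $\operatorname{dist}(\bar X_i(k),Q(0))\ge\rho$ and $\Gamma_{in}\ge h$. Gaussian and gamma tail bounds show that the expected count is at most
$$r\,(3\Lambda)^n\exp\Big\{-\tfrac12\big(\delta_0+\mathbb I\{k>\delta_0\}\big)\rho^2-h+C\sqrt\Lambda\Big\}. \tag{12}$$
There are $O(\Lambda^{7/2})$ such counts. By Markov's inequality, w.h.p. none exceeds $\Lambda^4$ times its mean, and the same holds for the restricted counts used below. These bounds hold simultaneously, so we may apply them with the random value of $h$ above.

Since $\Psi$ is convex in $\rho$,
$$\tfrac12\delta_0\rho^2+h\ge\min\big\{\Phi(\tau)+\tfrac12(\rho+1-\rho^*)^2,\ 2\Lambda\big\}-C\sqrt\Lambda. \tag{13}$$
Taking $n=n_*$ in (12) and (13) proves (i).

For (ii), the condition $\bar X_i(n)\in Q(-z)$ forces $n\le C\Lambda/z^2$ on $\mathcal G$. Thus $(3\Lambda)^n\le e^{C\Lambda/C_2^2}$. Recall that $\rho^*\asymp\sqrt\Lambda$. If $\rho+1\le\rho^*/2$, then (13) supplies an extra factor $e^{-c\Lambda}$. If $\rho+1>\rho^*/2$ and $k>\delta_0$, then (12) does. For large $C_2$, both cases satisfy the claimed bound.

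The remaining case has $k=\delta_0$ and $\rho\ge c\sqrt\Lambda$. Restrict the count to systems with $\|\bar X_i(\delta_0)\|\le C\sqrt\Lambda$ and $\bar X_i(n)\in Q(-z)$. Then $n>\delta_0$. Let $Y=n\bar X_i(n)-\delta_0\bar X_i(\delta_0)$ be the sum of the observations after the pilot.

Because $Q(0)$ is a cone containing $n\bar X_i(n)$, we have $\|Y\|\ge\delta_0\rho\ge c\sqrt\Lambda$. The objective coordinate gives $\|Y\|\ge cnz-C\sqrt\Lambda$. Combining these and using $z\to\infty$,
$$\|Y-\mathrm EY\|\ge c(\sqrt\Lambda+nz).$$
Given the pilot sample, this event has probability at most $C\exp\{-cz\sqrt\Lambda-cnz^2\}$. For large $C_2$, the factor $e^{-cnz^2}$ absorbs $(3\Lambda)^n$. Multiplying (12) by this probability, applying (13), and summing over the counts proves (ii). □
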